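# Linear Bandits under Noisy Features with Non-Identical Arms: Minimax Regret for Long Horizons, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed linear bandits whose $d$-dimensional Gaussian features are seen through Gaussian noise, with each entry observed with probability $p$. Regret is measured against the Bayesian oracle. Kim et al. analyzed i.i.d. arms and stated upper bounds for two extensions: independent arms with different distributions, and dependent arms. We determine the minimax regret of both up to logarithmic factors. We assume $K,d\ge2$, a well-conditioned covariance, $p\ge1/d$, and a horizon $T$ exceeding a fixed polynomial in $Kd/p$. For independent arms, the rate is $\sqrt{KdT}$ in general and $\sqrt{dT\min\{K,1/p\}}$ when the noise is i.i.d. across arms. For dependent arms, both rates are multiplied by $\sqrt K$. In particular, the stated bound for the first extension cannot hold if the noise covariance may vary with the arm. Our upper bounds make no claim of computational efficiency.

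## 1 INTRODUCTION

In a contextual linear bandit, an agent sees a feature vector for each of $K$ arms, selects one, and receives a reward whose mean is linear in its features. When the features are exact and unaffected by the agent's past, the minimax regret is $\sqrt{dT}$ up to logarithmic factors (Chu et al., 2011; Li et al., 2019). The number of arms hardly matters, because a reward from one arm is informative about all of them.

Kim et al. (2017) introduced a model in which the features carry Gaussian noise and have missing entries. The agent competes with a Bayesian oracle, which knows all parameters but sees only the corrupted features. For i.i.d. arms, they proved the regret bound
$$\tilde O\big(d\sqrt T+d^2p^{-3/2}\sqrt{T/K}+d/(p^4K)\big).$$
Their Section 6 states two further bounds without proof:

- $\tilde O(d^2p^{-3/2}\sqrt T+d/p^4)$ when each arm has its own Gaussian distribution;
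- $\tilde O((Kd)^2p^{-3/2}\sqrt T+Kd/p^4)$ when features and noise are dependent across arms.

In this paper, we determine how far these two bounds can be improved. The answer depends on whether the noise is *common*, meaning i.i.d. across arms. For well-conditioned covariances, $p\ge1/d$ and $T\ge(Kd/p)^{C_0}$, the minimax rates are as follows, up to logarithms.

| | Common noise | General noise | Leading term stated by Kim et al. |
|---|---|---|---|
| Independent arms | $\sqrt{dT\min\{K,1/p\}}$ | $\sqrt{KdT}$ | $d^2p^{-3/2}\sqrt T$ |
| Dependent arms | $\sqrt{KdT\min\{K,1/p\}}$ | $K\sqrt{dT}$ | $K^2d^2p^{-3/2}\sqrt T$ |

Under general noise, the shared reward parameter does not help, and each arm must be learned separately. Common noise restores the transfer of information between arms. Missing entries weaken this transfer, and its benefit disappears at $p=1/K$.

**Related work.** The closest work is Kim et al. (2017), which gives no lower bound specific to its model. Lamprier et al. (2018) study fixed arm profiles seen through noise. Kirschner and Krause (2019) assume that context distributions are given, and Park and Faradonbeh (2024) study noisy linear transformations of contexts.

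For missing entries, Jang et al. (2022) give an upper bound for sparse bandits that scales as $p^{-2}$. Yan et al. (2025) prove upper and lower bounds when a pretrained imputation model is available. Dasarathy et al. (2026) study i.i.d. low-rank actions against the full-information oracle. They prove a lower bound with a missingness term and leave the sharp dependence on $p$ and $K$ in their model open. To our knowledge, none of the four rates above was known.

In regression with missing covariates, an unknown covariance is known to worsen the dependence on $p$ (Wang et al., 2019). Risebrow and Berrett (2026) quantify the value of unlabelled samples. Our lower bound uses the same distinction between seeing one entry and seeing a pair.

Our phase analysis follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). We also use optimal design (Kiefer and Wolfowitz, 1960), minimum-distance selection (Yatracos, 1985), and the corrected covariance estimator of Loh and Wainwright (2012) and Lounici (2014). One step uses the determinant argument of Abbasi-Yadkori et al. (2011), in the manner of online row sampling (Cohen et al., 2016).

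**Notation.** Vectors in $\mathbb R^{Kd}$ have coordinates $(a,j)\in[K]\times[d]$. For $v\in\mathbb R^d$, the vector $v^{(a)}$ equals $v$ on block $a$ and is zero elsewhere. Unmarked norms are Euclidean or operator norms, and $\|v\|_V^2=v^\top Vv$. Positive constants $c,C$ depend only on the conditioning constant $\kappa$ below.

Let $L=\log^2T$. We write $a\lesssim b$ for $a\le L^Cb$. A quantity is *negligible* if it is at most $e^{-cL}$, and *w.h.p.* means outside an event of negligible probability. The symbol $\mathrm{poly}$ denotes a quantity bounded by $(KdL/p)^C$.

## 2 PROBLEM STATEMENT

Each round draws independent vectors $z\sim\mathcal N(\nu,\Sigma_f)$ and $\varepsilon\sim\mathcal N(0,\Sigma_n)$ in $\mathbb R^{Kd}$. An independent set $S$ contains each coordinate independently with probability $p$. Put $x'=z+\varepsilon$. The agent sees the *context* $x$, which consists of $S$ and $x'_S$. As a vector, $x$ is zero outside $S$.

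The agent selects an arm $a$ and receives $y=\theta^\top z_a+\eta$, where $\eta$ is independent, centered and $1$-sub-Gaussian. Rounds are i.i.d. For a fixed $\kappa\ge4$, we assume
$$\|\theta\|\le1,\qquad \max_a\|\nu_a\|\le1,\qquad \kappa^{-1}I\preceq\Sigma:=\Sigma_f+\Sigma_n\preceq\kappa I.$$

Two choices define four classes of instances.

- For **independent arms**, $\Sigma_f$ and $\Sigma_n$ are block diagonal. We let $I_a$ be block $a$ and put $m=d$. For **dependent arms**, this restriction is dropped, $I_a$ is the set of all coordinates, and $m=Kd$.
- For **common noise**, $\Sigma_n=I_K\otimes\Sigma_0$ with $\Sigma_0$ unknown, and we put $\Lambda=\min\{K,1/p\}$. For **general noise**, this restriction is dropped and $\Lambda=K$.

The agent knows only the class and $K,d,p,T,\kappa$. Throughout, for a sufficiently large constant $C_0=C_0(\kappa)$, we assume
$$K,d\ge2,\qquad 1/d\le p\le1,\qquad T\ge(Kd/p)^{C_0}.\tag{A}$$

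**Objective function.** The *score* of arm $a$ is $f_a(x)=\mathbb E[\theta^\top z_a\mid x]$. The regret is
$$R(T)=\sum_{t=1}^T\mathbb E\Big[\max_af_a(x_t)-f_{a_t}(x_t)\Big],$$
and $R^\star(T)$ is its minimax value over the class.

**Challenges.** Consider a toy example with $d=2$ and $\theta=(1,0)$. Let $z_{a,2}\sim\mathcal N(0,1/2)$ and $z_{a,1}=2\lambda\omega_az_{a,2}$, where $\lambda$ is small and $\omega_a$ is an unknown sign. For both noise laws below, the score is approximately $\lambda\omega_ax_{a,2}$. The agent therefore needs all $K$ signs, even if it knows $\theta$.

If $\Sigma_n=I-\Sigma_f$, then $x'$ is standard Gaussian whatever the signs. Only rewards reveal $\omega_a$, and a typical arm supplies a useful one in about a $p/K$ fraction of the rounds. If $\Sigma_n=I/2$, the sign also appears in the covariance of the arm's two entries. Both are seen in a $p^2$ fraction of the rounds. These two sources balance at $p=1/K$.

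The harder task is to show that nothing worse can happen. Estimated features make the linear model misspecified, and linear bandits can amplify misspecification by about $\sqrt d$ (Lattimore et al., 2020). Such a loss would leave a polynomial gap.

**Contribution.** Under (A), we prove $R^\star(T)=\tilde\Theta(\sqrt{m\Lambda T})$ in all four classes. One construction gives all the lower bounds. The main step in the upper bounds is an estimator that avoids the amplification by repeatedly halving the dimension of what remains unknown about each arm.

## 3 WARM-UP: GENERAL NOISE

**Bayesian oracle strategy.** Define $\psi(x)$ by $\psi_S=\Sigma_{S,S}^{-1}(x'-\nu)_S$, with $\psi=0$ outside $S$.

**Proposition 1.** *Let $\mu_a=\theta^\top\nu_a$ and $b_a=\Sigma_f\theta^{(a)}$. Then $b_a$ is supported on $I_a$, $\|b_a\|\le\kappa$, and*
$$f_a(x)=\mu_a+b_a^\top\psi(x).$$
*Given $S$, the variable $f_a-\mu_a$ is centered Gaussian with variance between $\|b_{a,S}\|^2/\kappa$ and $\kappa\|b_{a,S}\|^2$. Given $x$ and the selected arm $a$, the residual $y-f_a(x)$ is centered and $C$-sub-Gaussian.*

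*Proof.* We have $b_a=\operatorname{Cov}(x',\theta^\top z_a)$. Apply the Gaussian conditioning formula, noting that $\psi_S\sim\mathcal N(0,\Sigma_{S,S}^{-1})$ given $S$. ∎

**Algorithm and regret analysis.** The same outer algorithm serves all four classes. It first plays uniformly for $\lceil\sqrt T\rceil$ rounds and estimates $(\nu,\Sigma,(\mu_a,b_a)_a)$ by moments. An instance of the class is *local* if these parameters lie within $T^{-1/5}$ of the estimates. We fix one local instance as a pilot and mark its parameters, score, law and expectation with a bar.

The typical contexts are
$$\mathcal X=\{x:\ \|x\|_\infty\le L,\ \ |S\cap I_a|\le Lpm\text{ for all }a\}.$$
A *region* is a set $\Omega\subseteq\mathcal X\times[K]$, with sections $\Omega(x)$. Define
$$\|h\|_\Omega^2=\bar{\mathbb E}\max_{a\in\Omega(x)}h_a(x)^2,$$
where an empty maximum is zero. For a score $g$ and a possibly randomized decision rule $\pi$, put
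$$\Omega(g,\gamma)=\{(x,a):x\in\mathcal X,\ g_a(x)\ge\max_cg_c(x)-\gamma\},$$
$$\Delta^g(\pi)=\bar{\mathbb E}\big[1_{\mathcal X}(\max_cg_c-g_\pi)\big].$$

**Proposition 2.** *Assume (A) and that the true instance is local. Let $g$ be the score of a local instance, $\gamma\ge1/T$, and $T^{1/3}\le n\le T^2$. In each class there is a procedure that, w.h.p., lasts $\lesssim n$ rounds, uses only rules with $\Delta^g\lesssim\gamma$, and returns $\tilde f$ with*
$$\|\tilde f-f\|^2_{\Omega(g,\gamma)}\lesssim m\Lambda/n.$$

> **Algorithm 1**
>
> 1. Compute the pilot. Set $g=\bar f$ and $\alpha=1$.
> 2. While $\alpha>\sqrt{m\Lambda/T}$:
>    - For $\gamma=\alpha,2\alpha,4\alpha,\dots$, up to the first value exceeding $T^{1/10}$, use Proposition 2 with the least $n$ that guarantees $\|\tilde f_\gamma-f\|_{\Omega(g,\gamma)}\le\sqrt{\alpha\gamma}/L$.
>    - Find a local instance whose score $g'$ satisfies all these inequalities in place of $f$.
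>    - Set $g\leftarrow g'$ and $\alpha\leftarrow\alpha/2$.
> 3. Play greedily for $g$.
>
> Stop at time $T$. If a required choice does not exist, play arbitrarily.

**Theorem 1.** *Under (A), with general noise,*
$$\frac{c\sqrt{mKT}}{\log^{3/2}(2K)}\le R^\star(T)\le\sqrt{mKT}\,\log^CT,$$
*where $m=d$ for independent arms and $m=Kd$ for dependent arms.*

For the upper bound, we fit $m+1$ coefficients for each arm. Appendices A.3–A.5 give the proof.

**Tightness of the regret bound.** The lower bound places about $m$ unknown signs in each arm, as in the toy example. One further arm has a constant reward, chosen so that the others rarely exceed it. The problem then nearly separates into one threshold decision per arm. Appendix A.2 gives the proof.

## 4 COMMON NOISE

**Bayesian oracle strategy.** Put $u=\Sigma_0\theta$ and $w=(\theta,u)\in\mathbb R^{2d}$, so that $\|w\|\le C$. Since $b_a=\Sigma\theta^{(a)}-u^{(a)}$, Proposition 1 gives
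$$f_a(x)=w^\top\phi_a(x),\qquad \phi_a=\big((\nu+\Sigma\psi)_a,\,-\psi_a\big).\tag{1}$$
This is a form of Tweedie's formula (Efron, 2011). The map $\phi$ can be learned from contexts alone, so only $2d$ parameters require rewards.

**Algorithm and regret analysis.** We again use Algorithm 1, with a different exploration procedure.

**Theorem 2.** *Under (A), with common noise,*
$$\frac{c\sqrt{mT\min\{K,1/p\}}}{\log^{3/2}(2K)}\le R^\star(T)\le\sqrt{mT\min\{K,1/p\}}\,\log^CT,$$
*where $m=d$ for independent arms and $m=Kd$ for dependent arms.*

*Proof sketch.* The full proof is in the Appendix. After $n$ rounds, replacing $\phi$ by its estimate changes (1) by about $\sqrt{m/(pn)}$. For dependent arms, this already covers the cost of uniform exploration among near-optimal arms.

For independent arms, uniform exploration is too expensive. We split the near-optimal choices into three groups:

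1. Arms whose mean is well below the current best score. On average, only $O(1)$ of them are near-optimal.
2. At most $\tilde O(1/p)$ exceptional arms, which we learn separately.
3. Arms with almost constant scores, which we can explore freely whenever they matter.

The third group gives an errors-in-variables design problem with entrywise noise $\delta\asymp1/(p\sqrt n)$. Suppose each arm has $r$ unresolved directions. Fresh data misspecify these by about $\delta\sqrt r$. An optimal design leaves fewer than $r/2$ directions per arm with leverage above $4d/r$. All other directions are estimated to accuracy about
$$\delta\sqrt r\cdot\sqrt{d/r}=\delta\sqrt d.$$
We then halve $r$ and repeat.

With missing entries, this Euclidean bound is insufficient. Errors concentrated on single coordinates become visible when we maximize over many arms. A second design controls the error on every set of $1/p$ coordinates. Together, the two bounds give score error $\tilde O(\delta\sqrt{pd})=\tilde O(\sqrt{d/(pn)})$. ∎

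**Algorithm efficiency.** The algorithm searches over instances, nets and sparse vectors. We do not claim that it runs in polynomial time.

## 5 DISCUSSION ON EXTENSIONS

The first extension in Kim et al. does not specify whether the noise covariance may vary with the arm.

If it may, the stated bound is false. Take $d=2$, $p=1$ and $T=\lceil(2K)^{C_0}\rceil$. Theorem 1 then gives regret $\tilde\Omega(\sqrt{KT})$, whereas the stated bound is $\tilde O(\sqrt T)$. In the hard instances, the law of the contexts does not depend on the unknown signs, so estimating it cannot help.

If the noise is common, then under (A) the leading term improves by a factor of at least $d^{3/2}/p$, up to logarithms. The remaining factor $p^{-1/2}$ is necessary when $K\ge1/p$.

For the second extension, under (A), the leading term improves by exactly $K(d/p)^{3/2}$, up to logarithms.

Kim et al. also discard outlying arms, which happens during the horizon with probability at most $1/T$. On our hard instances, Cauchy–Schwarz shows that this changes the oracle's total reward by at most $\mathrm{poly}$. The lower bounds therefore also hold under their convention.

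## 6 CONCLUSION

Under (A), we determined the minimax regret against the Bayesian oracle, up to logarithms, for independent and dependent Gaussian arms with common or general noise. The observation probability affects the rate only under common noise, through $\min\{K,1/p\}$.

**Limitation:** We have not optimized $C_0$ or the logarithmic factors. Short horizons, $p<1/d$ and ill-conditioned covariances are not covered. The lower bounds use non-identical arms and do not apply to the i.i.d. subclass.

## A APPENDIX

### A.1 Standard facts

The exponents hidden in $\mathrm{poly}$ do not depend on $C_0$. We may therefore assume that every occurrence of $\mathrm{poly}$ is at most $T^{1/1000}$ and that $T$ exceeds any required constant. Union bounds over $T^C$ events preserve "w.h.p." If a bound holds w.h.p. for each fixed $x$, then by Fubini and Markov it holds w.h.p. for all $x$ outside a negligible set.

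We use the following facts.

- **(F1) Bernstein, after truncation.** An average of $n\le T^C$ i.i.d. variables with variance $\sigma^2$ and sub-exponential norm at most $\mathrm{poly}$ has error $\lesssim\sigma/\sqrt n+\mathrm{poly}/n$ w.h.p.
- **(F2) Optimal design.** If a nonsingular $V$ maximizes the determinant over a convex set of positive semidefinite $D\times D$ matrices, then $\operatorname{tr}(V^{-1}M)\le D$ for every $M$ in the set.
- **(F3) Projection.** If $V\succeq\sum_iB_i^\top B_i$, then $\|\sum_iB_i^\top\xi_i\|_{V^{-1}}^2\le\sum_i\|\xi_i\|^2$.
- **(F4) Matrix Chernoff** (Tropp, 2012). If independent $D\times D$ matrices satisfy $0\preceq X_t\preceq rI$ and $\sum_t\mathbb EX_t=I$, then $\sum_tX_t\succeq I/2$ except with probability $De^{-1/(8r)}$.
- **(F5) Median of means.** For $1\le s\le cn$, a mean can be estimated from $n$ samples of variance $\sigma^2$ to within $C\sigma\sqrt{s/n}$, except with probability $e^{-s}$.

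Below, $Z$ is a standard normal variable.

**Lemma 1.** *Let $X=\sigma Z$, where $\sigma\ge0$ is independent of $Z$. If $r\ge1$ and $t\ge2r\gamma>0$, then*
$$\mathbb P(X\ge t-\gamma)\le3\,\mathbb P(X>t)+e^{-r/8}.$$

*Proof.* Condition on $\sigma>0$ and put $v=t/\sigma$. If $v\ge\sqrt r$, the left side is at most $\mathbb P(Z\ge v/2)\le e^{-r/8}$. Otherwise, the normal hazard rate on $[0,v]$ is at most $v+1$. The ratio of the two tails is then at most $\exp((v+1)v/(2r))\le e$. ∎

### A.2 Proof of the lower bounds

Put $\ell=\log(2K)$ and $K'=K-1$. Call $(a,j)$ a *side coordinate* if $j\ge2$. Let $J_a$ be the side coordinates in $I_a$, and write
$$m'=|J_a|\ge m/2,\qquad N_0=pm'\ge1/2.$$
For dependent arms we may assume that $K$ exceeds a large absolute constant. Otherwise, the bound follows from the independent subclass.

**Instances.** Let $\theta=(1,0,\dots,0)$ and $\eta\sim\mathcal N(0,1)$. Draw independent uniform sign vectors $\omega_a\in\{\pm1\}^{J_a}$ for $a<K$. The side coordinates of $z$ are i.i.d. $\mathcal N(0,1/2)$, and
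$$z_{a,1}=2\lambda\langle\omega_a,z_{J_a}\rangle\quad(a<K),\qquad z_{K,1}=\lambda\tau,\qquad \lambda^2=\frac{c_1\Lambda}{p\ell T}.$$
Here $c_1$ is a small constant and $\tau\in[0,\mathrm{poly}]$ is chosen below.

Take $\Sigma_n=I/2$ for common noise and $\Sigma_n=I-\Sigma_f$ for general noise. The matrix $\Sigma_f$ is within $\lambda\,\mathrm{poly}$ of a diagonal matrix with entries $0$ and $1/2$. Hence these instances belong to the required classes.

The side coordinates of $x'$ are i.i.d. standard normal. Put $g_a=\langle\omega_a,x_{J_a}\rangle$ for $a<K$, and $g_K=\tau$. For $a<K$ we have $\|b_a-\lambda\omega_a\|\le\lambda^2\mathrm{poly}$, so Proposition 1 gives
$$|f_a(x)-\lambda g_a(x)|\le\lambda^2\,\mathrm{poly}\,(1+\|x\|).\tag{2}$$

Let $P_0$ be the context law with $\omega$ replaced by zero. Let $\mathbb E_0$ average over an independent $x\sim P_0$. Define $\varphi(v)=\mathbb E_0(\langle v,x_{J_a}\rangle-\tau)_+$, and let $\varphi_0$ be its common value at sign vectors.

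**Lemma 2.** *The threshold $\tau$ can be chosen so that*
$$\mathbb E_\omega\mathbb E_0\max_{a<K}(g_a-\tau)_+\ge K'\varphi_0/4,\qquad K'\varphi_0\ge c\sqrt{pm}/\ell.$$

*Proof.* Each $g_a$ with $a<K$ has the law of $\sqrt N Z$, where $N\sim\mathrm{Bin}(m',p)$. We use
$$\max_{a<K}(g_a-\tau)_+\ge\sum_{a<K}(g_a-\tau)_+1\{g_c\le\tau\text{ for all }c\ne a\}.\tag{3}$$

*Independent arms.* Paley–Zygmund gives $\mathbb P(N\ge N_0/2)\ge1/12$. Thus $\mathbb P(g_a>\sqrt{N_0/2})\ge c_0:=1/84$. By continuity, choose $\tau\ge\sqrt{N_0/2}$ with $\mathbb P(g_a>\tau)=c_0/K'$. Chebyshev gives $\tau\le\mathrm{poly}$. The $g_a$ are independent, so (3) proves the first claim.

Apply Lemma 1 with $r=8\log(2K/c_0)$, $\gamma=\tau/(2r)$ and $t=\tau+\gamma$. It gives $\mathbb P(g_a>\tau+\gamma)\ge c_0/(6K')$. Hence $K'\varphi_0\ge c_0\gamma/6$, which proves the second claim.

*Dependent arms.* Now all $J_a$ equal one set $J$, and $N_0\ge K/2$. By Bernstein's inequality, each of the events
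$$\|x_J\|^2>(1+1/\ell)N_0,\qquad N<(1-1/\ell)N_0$$
has probability at most $e^{-cK/\ell^2}$. Take $\tau^2=2(\ell+1)N_0$. The bound $\mathbb E(Z-v)_+\ge ce^{-v^2/2}/(1+v^2)$, used with $v^2=2\ell+O(1)$, gives $\varphi_0\ge c\sqrt{N_0}/(K\ell)$.

Given $x$, the $g_a$ are independent under the prior. If $\|x_J\|^2\le(1+1/\ell)N_0$, Hoeffding's inequality shows that each exceeds $\tau$ with probability at most $1/(2K)$. By (3) and Cauchy–Schwarz, the expected maximum is at least
$$\tfrac12K'\big(\varphi_0-\sqrt{N_0}\,e^{-cK/\ell^2}\big)\ge K'\varphi_0/4.\qquad∎$$

**Information about the signs.** Compare $\omega$ with the instance obtained by flipping $\omega_{a,i}$. For Gaussians with equal means and spectra in $[1/4,4]$, the KL divergence is at most a constant times the squared Frobenius distance between the covariances.

Under general noise, the two context laws coincide. Under common noise, the covariance entry indexed by $(a,1)$ and $i$ changes by $2\lambda$, and all other changes are $O(\lambda^2)$. Both coordinates are observed with probability $p^2$. One context therefore contributes at most $Cp^2\lambda^2+\lambda^4\mathrm{poly}$ to the divergence.

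Given the context and the arm, the reward is Gaussian with variance in $[1,1+\lambda^2\mathrm{poly}]$. By (2), its expected contribution is at most
$$C\lambda^2\,\mathbb E[1\{a_t=a\}x_i^2]+\lambda^4\mathrm{poly}.$$
Bernstein's inequality gives $\mathbb E\max_a\|x_{J_a}\|^2\le C(N_0+\ell)\le C\ell N_0$. By the chain rule, the divergence between full histories, averaged over $\omega$ and $(a,i)$, is at most
$$CT\lambda^2p\ell/\Lambda+T\lambda^4\mathrm{poly}\le10^{-4}$$
for small $c_1$.

Let $\hat\omega$ be the posterior mean given the full history, including the agent's randomness. Then $\mathbb E|\hat\omega_{a,i}|$ is the total variation distance between the history laws given $\omega_{a,i}=1$ and $\omega_{a,i}=-1$. Convexity and Pinsker's inequality yield
$$\frac1{K'm'}\sum_{a<K}\mathbb E\|\hat\omega_a\|^2\le\frac1{64}.\tag{4}$$

**Regret.** For $v\in[-1,1]^{J_a}$, we claim that
$$\varphi(v)\le\varphi_0\|v\|/\sqrt{m'}.\tag{5}$$
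Given $S$ with $N=|S\cap J_a|\ge1$, the inner product has law $\rho\sqrt NZ$, where $\rho=\|v_S\|/\sqrt N\le1$. Now (5) follows from $(\rho t-\tau)_+\le\rho(t-\tau)_+$ and $\mathbb E[\rho^2\mid N]=\|v\|^2/m'$.

The rule $\pi_t$ used in round $t$ is a function of the history. By (4), (5) and Jensen's inequality,
$$\mathbb E\,\mathbb E_0[g_{\pi_t}-\tau]\le\sum_{a<K}\mathbb E\varphi(\hat\omega_a)\le K'\varphi_0/8.$$

Finally, $\mathrm{KL}(P_\omega\|P_0)\le\lambda^2\mathrm{poly}$, and the Hellinger bound gives
$$|\mathbb E_PF-\mathbb E_QF|^2\le2\,\mathrm{KL}(P\|Q)\,(\mathbb E_PF^2+\mathbb E_QF^2).$$
With (2), this shows that the regret of any rule $\pi$ differs from $\lambda\mathbb E_0[\max_ag_a-g_\pi]$ by at most $\lambda^2\mathrm{poly}$. By Lemma 2,
$$R^\star(T)\ge T\lambda K'\varphi_0/8-T\lambda^2\mathrm{poly}\ge c\sqrt{m\Lambda T}/\ell^{3/2}.\qquad∎$$

### A.3 Proof of the upper bounds from Proposition 2

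Let $M(x)$ have off-diagonal entries $x_ix_j/p^2$ and diagonal entries $x_i^2/p$. Then $x/p$ and $M(x)$ are unbiased for $\nu$ and $\Sigma+\nu\nu^\top$. When arm $a$ is played regardless of the context, $y$ and $yx/p$ are unbiased for $\mu_a$ and $b_a+\mu_a\nu$.

By (F1), the initial estimates have error at most $\mathrm{poly}\cdot T^{-1/4}$. The truth is thus local w.h.p., which we assume from now on. The complement of $\mathcal X$ is negligible under every instance. On $\mathcal X$, any two local instances have log-densities and scores within $\mathrm{poly}\cdot T^{-1/5}$ of each other. In particular,
$$\tfrac12\le\frac{dP^g}{dP^{g'}}\le2,\qquad |g_a-g'_a|\le\mathrm{poly}\cdot T^{-1/5}\qquad\text{on }\mathcal X,\tag{6}$$
where $P^g$ is the context law of the instance with score $g$.

We show that, w.h.p., every phase begins with
$$|\Delta^g(\pi)-\Delta^f(\pi)|\le\alpha+\tfrac12\Delta^f(\pi)\quad\text{for all }\pi.\tag{7}$$
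Initially this follows from (6).

Suppose (7) holds and the calls in the phase succeed. Then $f$ is a feasible choice of $g'$, and every feasible $g'$ satisfies $\|g'-f\|_{\Omega(g,\gamma)}\le2\sqrt{\alpha\gamma}/L$.

The largest region is all of $\mathcal X\times[K]$, since scores on $\mathcal X$ are at most $\mathrm{poly}$ in size. Let $q_\gamma$ be the pilot probability that $\Omega(g,\gamma)$ is the first region containing $(x,\pi(x))$. Then $\gamma q_\gamma\le\alpha+2\Delta^g(\pi)$. There are $O(\log T)$ regions, so Cauchy–Schwarz and (7) give
$$\bar{\mathbb E}[1_{\mathcal X}|g'_\pi-f_\pi|]\le\sum_\gamma\frac{2\sqrt{\alpha\gamma q_\gamma}}L\le\frac{\alpha+\Delta^g(\pi)}{30}\le\frac{\alpha+\Delta^f(\pi)}{10}.$$
Applying this to the greedy rules for $f$ and $g'$ shows that their optimal values differ by at most $\alpha/10$. Hence
$$|\Delta^{g'}(\pi)-\Delta^f(\pi)|\le\alpha/5+\Delta^f(\pi)/10,$$
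which implies (7) for the next phase.

By (6) and (7), a rule has true regret at most $4\alpha+4\Delta^g(\pi)$, plus a negligible term. The call at scale $\gamma$ therefore costs
$$\lesssim\gamma\Big(\frac{m\Lambda}{\alpha\gamma}+T^{1/3}\Big)\lesssim\frac{m\Lambda}\alpha+\sqrt T.$$
All calls together cost $\lesssim\sqrt{m\Lambda T}$, as does the final greedy stage. Every rule has regret at most $C\sqrt{\log(2K)}$. Thus the initial rounds cost $\lesssim\sqrt T$, and failure events contribute negligibly. ∎

It remains to prove Proposition 2. In rounds used only to collect contexts, or not used at all, the procedure plays greedily for $g$.

### A.4 Estimating the features

**Lemma 3.** *Let $x$ be a masked version of a Gaussian vector $x'$ with mean of norm at most $1$ and covariance at most $\kappa I$. Let $(x',y)$ be independent of the mask, with $\mathbb Ey^4\le C$. Then*
$$\mathbb E[y^2(v^\top x/p)^2]\le C\|v\|^2/p,\qquad \operatorname{Var}\langle B,M(x)\rangle\le C\|B\|_F^2/p^2.$$

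*Proof.* Averaging $(v^\top x/p)^2$ over the mask gives at most $(v^\top x')^2+p^{-1}\sum_jv_j^2x_j'^2$. Cauchy–Schwarz proves the first bound.

For the second, take $B$ symmetric. The conditional mean given $x'$ is $x'^\top Bx'$, whose variance is at most $C\|B\|_F^2$. Expand in the independent centered variables $1\{j\in S\}/p-1$. The conditional variance is at most
$$p^{-1}\sum_jx_j'^2\big(2(Bx')_j-B_{jj}x'_j\big)^2+4p^{-2}\sum_{i<j}B_{ij}^2x_i'^2x_j'^2.$$
Its expectation is at most $C\|B\|_F^2/p^2$. ∎

Write $\hat\psi,\hat\phi$ for the maps obtained by substituting estimates $\hat\nu,\hat\Sigma$.

**Lemma 4.** *From $n\in[T^{1/3},T^2]$ contexts, one can compute estimates such that, w.h.p., $\|\hat\Sigma-\Sigma\|\le\mathrm{poly}/\sqrt n$ and $\|\hat\nu_a-\nu_a\|\lesssim\sqrt{d/(pn)}$. Moreover, for all $a$ and all $x\in\mathcal X$ outside a negligible set,*
$$|b_a^\top(\hat\psi-\psi)|^2\lesssim(\|\bar b_{a,S}\|^2+p)\frac m{pn}.\tag{8}$$
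*Under common noise, also*
$$|w^\top(\hat\phi_a-\phi_a)|^2\lesssim\frac m{pn}.\tag{9}$$
*Both left sides are at most $\mathrm{poly}/n$ throughout $\mathcal X$.*

*Proof.* Subtract $\bar\nu$ from the observed entries, so that Lemma 3 applies, and use the moment estimators of A.3. For independent arms, do this block by block. By (F1), for fixed $v,v'$ supported on $I_a$, w.h.p.
$$|v^\top(\hat\nu-\nu)|\lesssim\frac{\|v\|}{\sqrt{pn}},\qquad |v^\top(\hat\Sigma-\Sigma)v'|\lesssim\frac{\|v\|\|v'\|}{p\sqrt n}.$$
Coordinate vectors give the first two claims, which imply the last.

Fix $x\in\mathcal X$ and put $\zeta=(\hat\Sigma-\Sigma)\psi+\hat\nu-\nu$. Since $\|\psi_{I_a}\|^2\lesssim pm$, each fixed $v$ supported on $I_a$ satisfies $|v^\top\zeta|\lesssim\|v\|\sqrt{m/(pn)}$ w.h.p. The identity $(\hat\psi-\psi)_S=-\hat\Sigma_{S,S}^{-1}\zeta_S$ gives
$$b_a^\top(\hat\psi-\psi)=-(\Sigma_{S,S}^{-1}b_{a,S})^\top\zeta_S+O(\mathrm{poly}/n).$$
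This proves (8), because $\|b_a-\bar b_a\|\le\sqrt p$. Similarly,
$$w^\top(\hat\phi_a-\phi_a)=\theta^\top\zeta_a+b_a^\top(\hat\psi-\psi)+O(\mathrm{poly}/n),$$
which proves (9). ∎

### A.5 Two regression estimates

**Lemma 5.** *Let $\Omega$ be a region and $T^{1/3}\le n\le T^2$. Let $\chi:\Omega\to\mathbb R^D$ be known and bounded, with $D\le\mathrm{poly}$. Suppose that for some $v$, the residual $\xi=f-v^\top\chi$ satisfies $|\xi|\le T^{-1/7}$ on $\Omega$. Suppose also that $|\xi|\le e$ outside a negligible set of contexts, where $e$ is known. Using $\lesssim n$ rounds, and playing only in $\Omega$ or greedily, one can achieve either of the following w.h.p.:*

*(i)* $\ \|\tilde f-f\|_\Omega^2\lesssim D/n+\bar{\mathbb E}\sum_{a\in\Omega(x)}e_a(x)^2$;

*(ii)* $\ \|\tilde f-f\|_\Omega^2\lesssim KD/n+\|e\|_\Omega^2$.

*Proof.* By (6), the agent can find $\bar v$ with $\sup_\Omega|\bar f-\bar v^\top\chi|\le2T^{-1/7}$. Subtract $\bar v^\top\chi$ from rewards and scores. We may then assume $\sup_\Omega|v^\top\chi|\le4T^{-1/7}$.

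Restrict to the span of $\chi$. John's theorem gives coordinates in which the closed symmetric convex hull of $\chi(\Omega)$ lies between the balls of radii $D^{-1/2}$ and $1$. Hence $\|\chi\|\le1$ and $\|v\|\le4\sqrt D\,T^{-1/7}$.

(i) First suppose $|\Omega(x)|\le k$ for all $x$. For a rule $\pi$ choosing from $\Omega(x)$, put
$$V(\pi)=(L/n)I+\bar{\mathbb E}\chi_\pi\chi_\pi^\top,$$
where contexts with empty section contribute zero. These matrices form a compact convex set. Let $\pi_0$ maximize the determinant. By (F2),
$$\bar{\mathbb E}\max_{a\in\Omega(x)}\|\chi_a\|^2_{V(\pi_0)^{-1}}\le D.$$

For $n$ rounds, play an equal mixture of $\pi_0$ and the uniform rule $\pi_1$ on $\Omega(x)$. Let
$$\hat V=\frac LnI+\frac1n\sum_t\chi_t\chi_t^\top,\qquad \hat v=\hat V^{-1}\frac1n\sum_t\chi_ty_t.$$
By (F4) and (6), w.h.p. $\hat V\succeq(V(\pi_0)+V(\pi_1))/8$.

Write $\hat v-v=h_1+h_2$, where $h_1$ is the contribution of the centered reward residuals. Given the contexts and arms, $\chi^\top h_1$ is sub-Gaussian with variance proxy $C\|\chi\|_{\hat V^{-1}}^2/n$. Thus $\|\chi^\top h_1\|_\Omega^2\lesssim D/n$ w.h.p.

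The remaining term is $h_2=\hat V^{-1}(\sum_t\chi_t\xi_t-Lv)/n$. By (F3) and Bernstein's inequality,
$$\|\chi^\top h_2\|_\Omega^2\le8k\|h_2\|^2_{\hat V}\le\frac{16k}n\Big(\sum_t\xi_t^2+L\|v\|^2\Big)\lesssim k\|e\|_\Omega^2+\frac1n.$$
So $\tilde f=\hat v^\top\chi$ has squared error $\lesssim D/n+k\|e\|_\Omega^2$.

For general $\Omega$, rank the arms in $\Omega(x)$ by decreasing $e_a(x)$. Let $\Omega_i$ contain ranks $2^i,\dots,2^{i+1}-1$. Its sections have at most $2^i$ arms, and
$$2^i\max_{a\in\Omega_i(x)}e_a^2\le\sum_{a\in\Omega(x)}e_a^2.$$
Treating these $O(\log K)$ regions separately proves (i).

(ii) Take a $1/n$-net of the unit ball with at most $(3n)^D$ points. For net points $v_1,v_2$, let $h$ equal $(v_1-v_2)^\top\chi$ at one arm of $\Omega(x)$ maximizing its absolute value, and zero at the others. Break ties by arm index. Normalize so that $\|h\|_\Omega=1$, taking $h=0$ if this is impossible. Put
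$$F(v_1,v_2)=\mathbb E\sum_ah_a(f_a-v_1^\top\chi_a).$$

Under uniform play on $\Omega(x)$, the statistic $|\Omega(x)|h_a(y-v_1^\top\chi_a)$ is unbiased for $F$ and has second moment at most $CK$. By (F5), all values of $F$ can be estimated simultaneously to within $\rho\lesssim\sqrt{KD/n}$ w.h.p. Choose $\hat v$ minimizing $\max_{v_2}|\hat F(\hat v,v_2)|$.

Let $v_0$ be the net point nearest $v$, and put $\rho'=\|f-v_0^\top\chi\|_\Omega$. By (6), $|F(v_0,\cdot)|\le2\rho'$. Therefore
$$\tfrac12\|(\hat v-v_0)^\top\chi\|_\Omega\le|F(\hat v,v_0)|+|F(v_0,\hat v)|\le4\rho'+2\rho.$$
Since $\rho'\le\|e\|_\Omega+2/n$, this proves (ii). ∎

We apply Lemma 5 after computing the estimates of Lemma 4.

If $\Omega$ involves only $k$ distinct arms, give each its own copy of the features $(1,\hat\psi_{I_a})$. Then $D=k(m+1)$. Since $\bar{\mathbb E}\|\bar b_{a,S}\|^2\le\kappa^2p$, part (i) and (8) give
$$\|\tilde f-f\|_\Omega^2\lesssim km/n.\tag{10}$$

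Under common noise, take $\chi=\hat\phi$ and use (9). Parts (i) and (ii) give, respectively,
$$\|\tilde f-f\|_\Omega^2\lesssim\big(1+\bar{\mathbb E}|\Omega(x)|\big)\frac m{pn},\tag{11}$$
$$\|\tilde f-f\|_\Omega^2\lesssim\frac{Kd}n+\frac m{pn}.\tag{12}$$

Bound (10) proves Proposition 2 whenever $\Lambda=K$. Bound (12) covers the remaining case for dependent arms, where $m=Kd$. It remains to achieve $d/(pn)$ for independent arms with common noise.

### A.6 Independent arms with common noise

The following lemma is proved in A.7.

**Lemma 6.** *Assume independent arms and common noise. Let $\mathcal C$ be a set of arms and $T^{1/3}\le n\le T^2$. Using $\lesssim n$ rounds in which only arms of $\mathcal C$ are observed and played, one can compute functions $\tilde f_a$ of block $a$ such that, w.h.p.,*
$$\mathbb E_x\max_{a\in\mathcal C}(\tilde f_a-f_a)^2\lesssim d/(pn).$$

We split $\Omega=\Omega(g,\gamma)$ using the known law $P^g$, under which the $g_a$ are independent. Write $\mu_a^g,b_a^g$ for its parameters. By (6), bounds transfer to the pilot and true laws.

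**Arms with low means.** Let
$$\Omega_1=\{(x,a)\in\Omega:\ \max_cg_c(x)\ge\mu_a^g+2L\gamma\}.$$
Suppose $a\in\Omega_1(x)$ is not the strict maximizer. Then $t=\max_{c\ne a}g_c$ satisfies $t\ge\mu_a^g+2L\gamma$ and $g_a\ge t-\gamma$. Condition on $t$ and apply Lemma 1. The probability of this event is at most
$$3P^g(g_a>\max_{c\ne a}g_c)+e^{-L/8}.$$
Summing over $a$ gives $\bar{\mathbb E}|\Omega_1(x)|\le C$. Thus (11) handles $\Omega_1$.

**Exceptional arms.** Let $\tau$ be the smallest number with $P^g(\max_ag_a\le\tau)\ge e^{-L}$. The event $\max_ag_a<\tau$ is negligible, and on it we use $\bar f$. By independence, $\sum_aP^g(g_a>\tau)\le L$. Hence
$$\mathcal B=\{a:P^g(g_a>\tau)\ge p/30\}$$
has at most $30L/p$ elements. Bound (10) handles the part of $\Omega$ with $a\in\mathcal B$.

**The remaining arms.** Every remaining pair has its arm in
$$\mathcal C=\{a\notin\mathcal B:\ \mu_a^g>\tau-2L\gamma\}.$$
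Fix $a\in\mathcal C$. Symmetry of $g_a$ about its mean gives $\mu_a^g\le\tau$. Put $t=2\sqrt\kappa L\gamma$. Proposition 1 and $\mathbb P(Z\ge1)>1/7$ give
$$\mathbb P(\|b^g_{a,S}\|\ge t)\le7P^g(g_a>\tau)<p/4.$$

It follows that $\|b_a^g\|_\infty<t$. So $\|b^g_{a,S}\|^2$ is a sum of independent variables in $[0,t^2]$. Its mean is at most $8t^2$, since otherwise Chebyshev would make it exceed $t^2$ with probability at least $1/2$. Bernstein's inequality and Proposition 1 now give
$$|g_a-\tau|\lesssim\gamma\quad\text{w.h.p., for all }a\in\mathcal C.\tag{13}$$

Define the event
$$Q=\{g_c(x)\le\tau+2L\gamma\text{ for all }c\notin\mathcal C\}.$$
Every remaining pair has $x\in Q$, because $\max_cg_c<\mu_a^g+2L\gamma$. By (13), a rule that plays in $\mathcal C$ on $Q$, and greedily elsewhere, has $\Delta^g\lesssim\gamma$. Also, $Q$ depends only on blocks outside $\mathcal C$. Rounds in $Q$ therefore supply samples with the unconditioned law on $\mathcal C$.

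Let $q=\bar P(Q\cap\mathcal X)$. If $qn<T^{1/3}$, use $\bar f$. By (6), its squared error on the remaining region is at most $q\,\mathrm{poly}\cdot T^{-2/5}\le1/n$.

Otherwise, $q/2\le P(Q)\le3q$. Apply Lemma 6 with parameter $qn$ to the rounds in $Q$. This takes $\lesssim n$ rounds w.h.p. By independence, the squared error on the remaining region is
$$\lesssim q\cdot\frac d{pqn}=\frac d{pn}.$$
Adding the errors over the parts proves Proposition 2. ∎

### A.7 Proof of Lemma 6

All arms in this section belong to $\mathcal C$, and we view $b_a$ as a vector in $\mathbb R^d$. Put $D=2d$, $k=\lfloor1/p\rfloor\le d$ and $\delta=C/(p\sqrt n)$. With $\Sigma_a$ the $a$th block of $\Sigma$, define
$$\beta_a=\begin{pmatrix}\mu_a/\sqrt p\\ b_a+\mu_a\nu_a\end{pmatrix}=A_aw,\qquad A_a=\begin{pmatrix}\nu_a^\top/\sqrt p&0\\ \Sigma_a+\nu_a\nu_a^\top&-I\end{pmatrix}.$$
Stack these as $\beta=Aw$, with rows $(a,j)$ for $0\le j\le d$. A *small set* is a set of at most $k$ rows, all with $j\ge1$. We will find $\hat\beta$ such that
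$$\max_a\|\hat\beta_a-\beta_a\|+\max_{J\text{ small}}\|(\hat\beta-\beta)_J\|\lesssim\delta\sqrt d.\tag{14}$$

**Step 1: Gaussian queries.** We use two idealized queries, each with fresh noise.

- A *feature query* costs $O(n)$ rounds and returns $A+\delta G$, where $G$ has i.i.d. standard normal entries.
- A *reward query* of weight $s\ge1/\mathrm{poly}$ costs $O(sn)$ rounds and returns $\beta_J+\mathcal N(0,(p\delta^2/s)I)$. Here $J$ is a small set or all rows of one arm.

Each can be simulated to total variation error $\mathrm{poly}/\sqrt n$. We first give unbiased one-round statistics.

For $A$, use $x_a/p^{3/2}$ and $M(x_a)$. By Lemma 3 and independence of the arms, their joint covariance is at most $(C/p^2)I$.

For one arm, play it and record $(y/\sqrt p,\ yx_a/p)$. For a small set $J$, check whether exactly one of its coordinates $(a,j)$ is observed. If so, play $a$ and record
$$\frac{yx_{a,j}}{p(1-p)^{|J|-1}}$$
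in that coordinate and zero elsewhere. Otherwise record zero. The denominator is at least $p/3$. Both reward statistics thus have covariance at most $(C/p)I$.

Now rescale any of these statistics so that its covariance $\Gamma$ satisfies $\Gamma\preceq I$. Its dimension and fourth moment are at most $\mathrm{poly}$. From $N$ samples, estimate $\Gamma$ and project onto $\{0\preceq\hat\Gamma\preceq I\}$. Then $\mathbb E\|\hat\Gamma-\Gamma\|_F\le\mathrm{poly}/\sqrt N$. Add $\mathcal N(0,(2I-\hat\Gamma)/N)$ noise to the mean of $N$ further samples.

After scaling by $\sqrt N$, the added noise has covariance at least $I$. Convolving any indicator function with it gives a function whose third directional derivatives are bounded by an absolute constant. Lindeberg's method therefore lets us replace the samples, one at a time, by Gaussians with the same mean and covariance. The total variation cost is $\mathrm{poly}/\sqrt N$.

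The scaled error then has law $\mathcal N(0,2I+\Gamma-\hat\Gamma)$. This is within $C\|\Gamma-\hat\Gamma\|_F$ of $\mathcal N(0,2I)$ in total variation. Taking $N=\lceil n\rceil$ or $N=\lceil sn\rceil$, and adding further noise if needed, gives the stated queries.

We make at most $\mathrm{poly}$ queries, so their total simulation error is below $0.01$. Steps 2 and 3 use the ideal queries.

**Step 2: halving the unresolved dimension.** Maintain subspaces $U_a\subseteq\mathbb R^{d+1}$ of dimension at most $r$, with orthogonal projections $P_a$. Initially $U_a=\mathbb R^{d+1}$ and $r=d+1$.

At each level, make a fresh feature query $\hat A=A+\delta G$ and put $B_a=P_a\hat A_a$. Choose a probability vector $(q_a)$ maximizing the determinant of
$$V=\sum_aq_aB_a^\top B_a$$
on the joint row space of the $B_a$. Inverses are taken on this space. By (F2), each $H_a=B_aV^{-1}B_a^\top$ has trace at most $D$.

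Query each arm with weight $q_a+1/K$, obtaining $Y_a=\beta_a+\eta_a$. Put $\hat w=V^{-1}\sum_aq_aB_a^\top Y_a$.

The projections were fixed before $G$ was drawn. Hence $\xi_a=\delta P_aG_aw$ satisfies $\|\xi_a\|^2\lesssim r\delta^2$ for all $a$, w.h.p. We have
$$B_a\hat w-P_a\beta_a=\xi_a-B_aV^{-1}\sum_cq_cB_c^\top\xi_c+B_aV^{-1}\sum_cq_cB_c^\top\eta_c.\tag{15}$$

Let $U'_a\subseteq U_a$ be spanned by the eigenvectors of $H_a$ with eigenvalue above $2D/r$. Then $\dim U'_a<r/2$. Let $\Pi_a$ project onto the orthogonal complement of $U'_a$ in $U_a$, so that $\|\Pi_aB_aV^{-1/2}\|^2\le2D/r$.

By (F3), the second term of (15), after applying $\Pi_a$, has squared norm at most
$$\frac{2D}r\sum_cq_c\|\xi_c\|^2\lesssim D\delta^2.$$
The third term is conditionally Gaussian with covariance at most $\delta^2H_a$. Its squared norm is also $\lesssim D\delta^2$ w.h.p. Thus $\Pi_aB_a\hat w$ estimates $\Pi_a\beta_a$ to within $\lesssim\delta\sqrt d$.

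Replace $U_a$ by $U'_a$ and $r$ by $r/2$. After $O(\log d)$ levels, all subspaces are zero. Summing the estimated components bounds the first term of (14). The total cost is $\lesssim n$ rounds.

**Step 3: small sets.** Make two feature queries $\hat A=A+\delta G$ and $\tilde A=A+\delta\tilde G$. Put $\rho=L\delta\sqrt D$. For a small set $J$,
$$\mathbb P(\|G_J\|>\sqrt k+\sqrt D+t)\le e^{-t^2/2}.$$
Take $t=\sqrt{kL}$ and a union bound. W.h.p., $\delta\|G_J\|\le\rho$ and $\delta\|\tilde G_J\|\le\rho$ for every small $J$.

Start with $V_0=\rho^2I$ and all rows unused. At step $i$, look for a unit vector $h_i$, supported on a small set $J_i$ of unused rows, with
$$\|\hat A^\top h_i\|_{V_{i-1}^{-1}}>3.$$
If one exists, mark $J_i$ as used and set $v_i=\tilde A^\top h_i$ and $V_i=V_{i-1}+v_iv_i^\top$. Stop when none exists, or after $\lceil DL\rceil$ steps.

Since $\|v_i-\hat A^\top h_i\|\le2\rho$, we have $\|v_i\|_{V_{i-1}^{-1}}>1$. Each step therefore at least doubles the determinant. All eigenvalues of $V_i/\rho^2$ are at most $T^C$, so there are only $O(D\log T)$ steps. The final matrix $V$ thus satisfies
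$$\|\hat A_JV^{-1/2}\|\le3\quad\text{for every small set }J\text{ of unused rows}.\tag{16}$$

The vector $h_i$ depends only on $\hat A$ and on rows of $\tilde A$ used earlier. Therefore $\xi_i=\delta h_i^\top\tilde Gw$ is conditionally $\mathcal N(0,\delta^2\|w\|^2)$. It follows that $\sum_i\xi_i^2\lesssim D\delta^2$ w.h.p.

Query each $J_i$ with weight $1/D$, at total cost $\lesssim n$. Each answer has entrywise variance $\sigma^2=pD\delta^2$. Estimate the used rows by these answers. W.h.p., any $k$ of their errors have norm $\lesssim\sqrt k\,\sigma\le\delta\sqrt D$.

Taking the inner product of the $i$th answer with $h_i$ gives
$$Y_i=v_i^\top w-\xi_i+\eta_i,\qquad\eta_i\sim\mathcal N(0,\sigma^2).$$
Put $\hat w=V^{-1}\sum_iv_iY_i$, and estimate the unused rows by $\hat A\hat w$. For an unused small set $J$,
$$\hat A_J\hat w-\beta_J=\delta G_Jw-\hat A_JV^{-1}\Big(\rho^2w+\sum_iv_i\xi_i\Big)+\hat A_JV^{-1}\sum_iv_i\eta_i.$$
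By (16) and (F3), the first two terms have norm $\lesssim\delta\sqrt D$. By (16), every entry of the third is conditionally Gaussian with variance at most $9\sigma^2$. A union bound over rows makes its norm $\lesssim\sqrt k\,\sigma$ for all such $J$ at once. This bounds the second term of (14).

**Step 4: combining the estimates.** Choose a vector within the guaranteed distance of both estimates, in their respective seminorms. W.h.p., $\beta$ is such a vector, and every such vector satisfies (14).

With simulated queries, this succeeds with probability at least $0.9$. Repeat it $\lceil L\rceil$ times independently. Select an output within twice the radius in (14) of more than half the outputs. The result satisfies (14) w.h.p.

**Step 5: from coefficients to scores.** Compute $\hat\nu,\hat\psi$ by Lemma 4, and set
$$\hat\mu_a=\sqrt p\,\hat\beta_{a,0},\qquad \hat b_a=(\hat\beta_{a,j})_{j\ge1}-\hat\mu_a\hat\nu_a,\qquad \tilde f_a=\hat\mu_a+\hat b_a^\top\hat\psi_a.$$
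Let $h$ be $\hat\beta-\beta$ restricted to the rows with $j\ge1$. By (14) and Lemma 4,
$$|\hat\mu_a-\mu_a|^2+\|\hat b_a-b_a-h_a\|^2\lesssim d/(pn).$$

Split $h$ into its $k$ largest entries in absolute value and the rest. The observed part of the first piece has expected squared norm $\lesssim pd\delta^2$. Every other entry has square $\lesssim d\delta^2/k\le2pd\delta^2$, and each block has squared norm $\lesssim d\delta^2$. Bernstein's inequality, applied to each block, therefore gives
$$\mathbb E_S\max_a\|h_{a,S}\|^2\lesssim pd\delta^2\lesssim d/(pn).$$

Finally, on $\mathcal X$,
$$\tilde f_a-f_a=(\hat\mu_a-\mu_a)+(\hat b_a-b_a)^\top\psi_a+b_a^\top(\hat\psi_a-\psi_a)+O(\mathrm{poly}/n).$$
Given $S$, the second term is centered Gaussian with variance at most $\kappa\|(\hat b_a-b_a)_S\|^2$. Its expected maximal square is thus $\lesssim d/(pn)$. The third term is bounded by (8). The complement of $\mathcal X$ contributes negligibly by Cauchy–Schwarz.

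This proves Lemma 6, and with it Theorems 1 and 2. ∎
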